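# On the Throughput-Smoothness Trade-off of Monotone Full-rank Codes: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming receiver can use a packet only after it has decoded all earlier ones, so speed and regularity of delivery compete. Joshi, Kochman and Wornell quantified this for full-rank codes with generic coefficients, on an i.i.d. erasure channel with success probability $p$ and no feedback. Their theorem states that the best inter-delivery exponent at throughput $r<p$ is $D(r\|p)$. We give a short, self-contained proof for codes with non-decreasing transmit index, the class to which their argument reduces. One use of independence replaces the ballot theorem and all estimates of conditioned paths. The restriction cannot be dropped: for arbitrary transmit indices and $0<r<p$, we show that the supremum of the exponent is the larger value $-(1-r/p)\log(1-p)$. We also shorten the proof that, for time-invariant schemes with block-wise feedback, each packet's smoothness exponent equals the inter-delivery exponent.

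## I. Introduction

### A. Motivation

A source that hears nothing from its receiver must decide in advance how quickly to mix new packets into its transmissions. If it does so slowly, it wastes bandwidth. If it does so quickly, the receiver spends long periods with fewer equations than unknowns, and delivery stalls.

The main optimality theorem of Joshi, Kochman and Wornell [1, Theorem 2] measures this conflict. At throughput $r$, the probability that the first delivery takes more than $n$ slots decays at best like $e^{-nD(r\|p)}$. This is also the decay rate of the probability that fewer than $rn$ of $n$ slots succeed. We show that the two probabilities can be compared directly.

### B. Previous Work

The theorem appears in [1] and its conference version [2], which build on the study of playback delay in [3]. These two papers give the same argument, and we know of no other. It conditions on the number of received packets, applies the generalized ballot theorem, and estimates the dominant term of the resulting sum by Stirling's formula. The converse first reorders the slots to make the transmit index non-decreasing. It then asserts, without proof, that the ballot factor remains subexponential when the rate of adding packets varies.

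Deciding decodability by counting equations goes back at least to Martinian's information debt [4]. The quantity $D(r\|p)$ is the sphere-packing exponent of the erasure channel. Pinsker [5] and Sahai [6] showed that sphere packing limits fixed-delay reliability on symmetric channels without feedback. Their criterion constrains every position of the stream, whereas the exponent of [1] concerns only the first delivery.

Our main device is to cut time into independent groups of slots and multiply probabilities. It is borrowed from the subadditivity proofs of Cramér's theorem; see Cerf and Petit [7]. The binomial estimate that we use is the standard one from the method of types [8].

### C. Our Contributions

Let $0<r<p$, and let $F_n$ be the probability that fewer than $rn$ of $n$ slots succeed. Our proof rests on two inequalities for the first delivery time $T_1$ of a full-rank code with generic coefficients. The code that adds packets at constant rate $r$ satisfies
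$$\Pr(T_1>n)\le F_n .$$
Every code with non-decreasing transmit index and throughput at least $r$ satisfies, for each integer $b\ge1$,
$$\Pr(T_1>n)\ge C\,F_b^{\lceil n/b\rceil},$$
where $C>0$ does not depend on $n$. The second inequality proves the converse and also shows that the first has the right exponent. No ballot theorem, Stirling approximation or separate analysis of variable rates is needed.

Read as a statement about *arbitrary* transmit indices, [1, Theorem 2] is false, because the reordering step fails for infinite sequences. We give a counterexample and find the exact trade-off for that larger class as well.

Finally, we replace the proof of the equivalence of exponents [1, Theorem 1] by a union bound, and recover [1, Theorem 3]. We do not treat multicast.

### D. Organization

Section II fixes the model and proves two elementary lemmas. Section III-A proves the main theorem. Sections III-B and III-C, which that proof does not use, treat arbitrary transmit indices and block-wise feedback. Section IV concludes, and the Appendix contains two supplementary proofs.

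## II. Preliminaries

### A. Source and Channel Model

The source holds packets $s_1,s_2,\dots$ and sends one linear combination of them per slot. Slots succeed independently with probability $p\in(0,1)$ and are otherwise erased. Let $R[n]$ be the number of successes in slots $1,\dots,n$.

**Definition 1 (Full-rank Codes).** A full-rank code is given by a fixed sequence of positive integers $V[1],V[2],\dots$, called transmit indices. Slot $n$ carries a combination of $s_1,\dots,s_{V[n]}$. The code is *monotone* if $V$ is non-decreasing.

As in [1], we work in the large-field idealization, in which the coefficients have no accidental dependence. Precisely, we assume:

> **(G)** Suppose that a set of slots is matched one-to-one with a set of packets, and each slot includes the packet matched to it. Then the corresponding square matrix of coefficients is nonsingular.

This holds for generic (algebraically independent) coefficients, since the matching contributes a monomial to the determinant that nothing cancels.

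### B. Throughput and Delay Metrics

Let $I_n$ be the largest $k$ such that the equations received by slot $n$ determine $s_1,\dots,s_k$. Let $D_k$ be the first $n$ with $I_n\ge k$, and let $T_1=D_1$.

**Definition 2 (Throughput and Exponents).** The throughput $\tau$ is the limit in probability of $I_n/n$. The inter-delivery exponent and the smoothness exponent of $s_k$ are
$$\lambda=-\lim_{n\to\infty}\frac{\log\Pr(T_1>n)}{n},\qquad \gamma_k=-\lim_{n\to\infty}\frac{\log\Pr(D_k>n)}{n}.$$

Our upper bounds on $\lambda$ hold for the upper limit of $-\frac1n\log\Pr(T_1>n)$, so they do not require the limit to exist. We write
$$D(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p},\qquad 0\log0=0 .$$
The following fact is standard [8, Chapter 11]. We include its proof for completeness.

**Lemma 1 (Binomial Tail).** *For $0<r<p$, the probability $F_n=\Pr(R[n]<rn)$ satisfies $-\frac1n\log F_n\to D(r\|p)$.*

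*Proof.* For $0<q<p$, let $B_q$ be the Binomial$(n,q)$ mass function. Then $B_p(i)=B_q(i)L_q(i)$, where
$$L_q(i)=\Big(\frac pq\Big)^i\Big(\frac{1-p}{1-q}\Big)^{n-i}$$
increases with $i$ and equals $e^{-nD(q\|p)}$ at $i=qn$. Taking $q=r$ and summing over $i<rn$ gives $F_n\le e^{-nD(r\|p)}$.

For $n>1/r$, take instead $q=(\lceil rn\rceil-1)/n$. The integer $qn$ is the most likely of the $n+1$ values under $B_q$, so $F_n\ge B_p(qn)\ge e^{-nD(q\|p)}/(n+1)$. Finally, $q\to r$. ∎

### C. Packet Decoding

Let $W[n]=R[n]-V[n]$ be the surplus of equations over unknowns, with $W[0]=V[0]=0$. The next lemma makes precise the counting rule that [1] takes as given.

**Lemma 2 (Decoding Rule).** *Consider a full-rank code.*

*(a) If $W[j]<0$ for all $1\le j\le n$, then $T_1>n$.*

*(b) If the code is monotone and $W[n]\ge W[j]$ for all $0\le j\le n$, then $I_n=V[n]$.*

*Proof.* A successful slot $j$ carries the $R[j]$-th received equation.

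(a) Match each successful slot $j\le n$ with the packet of index $R[j]+1\le V[j]$. By (G), the received equations can be solved for $s_2,\dots,s_{R[n]+1}$ whatever value is assigned to $s_1$. So they do not determine $s_1$.

(b) Since $W[n]\ge0$, at least $V[n]$ slots have succeeded. Keep the last $V[n]$ of them, and match slot $j$ with the packet of index $R[j]-W[n]\le V[j]$. These indices run through $1,\dots,V[n]$, and no other packet has been sent. By (G), all $V[n]$ packets are determined. ∎

## III. Point-to-point Streaming

### A. No Feedback: Monotone Codes

**Theorem 1** (cf. [1, Theorem 2]). *Assume (G), and let $0\le r<p$. The code $V[n]=\lceil rn\rceil$ achieves $(\tau,\lambda)=(r,D(r\|p))$. Every monotone full-rank code with throughput at least $r$ has $\lambda\le D(r\|p)$.*

At $r=0$ the code is to be read as $V[n]=1$, so that something is sent.

*Proof.* Every code has $\Pr(T_1>n)\ge(1-p)^n$, with equality when $V\equiv1$. This settles $r=0$, so let $r>0$.

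**Achievability.** Take $V[n]=\lceil rn\rceil$. By Lemma 2(b), $s_1$ is decoded by the first slot $j\ge1$ with $W[j]\ge0$. Hence $T_1>n$ implies $R[n]<\lceil rn\rceil$. Since $R[n]$ is an integer,
$$\Pr(T_1>n)\le F_n. \tag{1}$$

To find the throughput, let $t_n$ maximize $W$ over $\{0,\dots,n\}$. Lemma 2(b) gives $V[t_n]\le I_n\le V[n]$. By the strong law of large numbers, almost surely $W[j]=(p-r)j+o(n)$ uniformly in $j\le n$. Thus $W[t_n]\ge W[n]$ forces $t_n=n-o(n)$, and $\tau=r$.

**Converse.** Take any monotone code with throughput at least $r$. Since $I_n\le V[n]$,
$$\liminf_{n\to\infty}V[n]/n\ge r. \tag{2}$$
Fix an integer $b\ge1$, and let $c$ be the largest integer strictly below $rb$. As $c/b<r$, there is an $m$ such that $V[j]>c\lceil j/b\rceil$ for all $j>m$.

Suppose that the first $m$ slots are erased, and that each of the next $\lceil n/b\rceil$ groups of $b$ slots has at most $c$ successes. Then $R[j]=0<V[j]$ for $1\le j\le m$, and $R[j]\le c\lceil j/b\rceil<V[j]$ for $m<j\le n$. So $T_1>n$ by Lemma 2(a). By independence,
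$$\Pr(T_1>n)\ge(1-p)^m\,F_b^{\lceil n/b\rceil}. \tag{3}$$
Letting $n\to\infty$ gives $\lambda\le-\frac1b\log F_b$. Letting $b\to\infty$ then gives $\lambda\le D(r\|p)$, by Lemma 1.

This bound applies in particular to $V[n]=\lceil rn\rceil$. Together with (1) and Lemma 1, it shows that the exponent of that code exists and equals $D(r\|p)$. ∎

**Remark 1.** Optimality of the constant-rate code needs no binomial estimate. Inequalities (1) and (3) alone show that its exponent is $\inf_b\,(-\frac1b\log F_b)$, and that no monotone code of throughput $r$ does better. Lemma 1 only evaluates this number.

**Remark 2.** The converse uses monotonicity only to obtain (2). It therefore holds for every full-rank code that satisfies (2).

### B. No Feedback: Arbitrary Transmit Indices

The converse in [1] begins by permuting the slots to make $V$ non-decreasing. An infinite sequence need not admit such a permutation, and the conclusion can then fail.

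**Example 1.** Let $p=0.6$, $V[2i-1]=1$ and $V[2i]=\lceil i/2\rceil$. The even slots run the code of Theorem 1 at rate $1/2<p$, and at most $n/4+1$ packets have been sent by slot $n$. Hence $\tau=1/4$. Any successful odd slot reveals $s_1$, so $\Pr(T_1>n)\le0.4^{\,n/2}$. Thus $\lambda\ge\frac12\log2.5>0.45$, whereas $D(\frac14\|0.6)<0.26$.

Repeating $s_1$ in this way is asymptotically the best use of a non-monotone index.

**Theorem 2.** *Assume (G), and let $0<r<p$. The supremum of $\lambda$ over all full-rank codes of throughput $r$, monotone or not, is*
$$-\Big(1-\frac rp\Big)\log(1-p). \tag{4}$$
*This is strictly larger than $D(r\|p)$.*

The proof is in the Appendix. The line (4) also appears in [1, Section III-C], as the limit of the block-wise feedback codes proposed there when the feedback period grows.

### C. Block-wise Feedback

Now suppose that the source learns the erasure pattern after each block of $d<\infty$ slots. Following [1] and [9], call $s_k$ *seen* if some linear combination of the received equations has $s_k$ as its highest-index term. By back-substitution, $s_1,\dots,s_k$ are all decoded exactly when they are all seen.

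**Definition 3 (Time-invariant Schemes).** Fix non-negative integers $x_1,\dots,x_d$ with sum $d$. For each $i$, every block contains $x_i$ generic combinations of the first $i$ packets that are unseen when the block starts.

Call a block *good* if its received equations, on their own, determine the first unseen packet. With generic coefficients, this depends only on the block's erasure pattern. Blocks are therefore good independently, with a common probability $p_d<1$.

**Theorem 3** (cf. [1, Theorem 1]). *For a time-invariant scheme and every finite $k\ge1$,*
$$\gamma_k=\lambda=-\tfrac1d\log(1-p_d).$$

*Proof.* In reduced echelon form, the equations from earlier blocks express the seen packets in terms of the unseen ones. They place no constraint on the unseen ones. So $s_1$ is not decoded before the first good block.

On the other hand, each good block delivers at least one more packet in order. So $D_k>hd$ requires at least $h-k+1$ of the first $h$ blocks to be bad. For $h\ge k$, the union bound gives
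$$(1-p_d)^h\le\Pr(D_k>hd)\le\binom{h}{k-1}(1-p_d)^{h-k+1}.$$
The two sides differ by a factor polynomial in $h$. Since $\Pr(D_k>n)$ is monotone in $n$, we get $\gamma_k=-\frac1d\log(1-p_d)$. Finally, $\lambda=\gamma_1$. ∎

**Corollary 1** ([1, Theorem 3]). *Let $1\le a\le d$. Suppose that each block contains $a$ copies of the first unseen packet and $d-a$ generic combinations of the first $d-a+1$ unseen packets. Then*
$$(\tau,\lambda)=\Big(\frac{1-(1-p)^a+(d-a)p}{d},\ -\frac ad\log(1-p)\Big).$$

The calculation is that of [1]. We repeat it in the Appendix, adding a check that packets are delivered at the rate at which they are seen.

## IV. Concluding Remarks

### A. Major Implications

For a monotone code of throughput $r$, a finite initial outage creates a deficit of equations. The deficit persists as long as each later group of $b$ slots has fewer than $rb$ successes. This observation is the whole converse, and it is unaffected by how the rate of adding packets varies. Without monotonicity, the source can return to $s_1$ forever, and the trade-off curve becomes its chord.

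### B. Future Perspectives

Example 1 improves $\lambda$ by protecting a single packet. This suggests that non-monotone codes are better judged by a metric that is uniform along the stream, as in [6]. Our converses also concern only full-rank codes, so they do not settle whether other linear codes can do better [1, Conjecture 1].

## Appendix

*Proof of Theorem 2.* The function $D(\cdot\|p)$ is strictly convex, and (4) is its chord over $[0,p]$. This gives the strict inequality.

**Achievability.** We split time between a code near capacity and repetition, much as Yamamoto and Itoh [10] do in a feedback setting. Fix $\rho\in(r,p)$ and put $\beta=r/\rho$. Run the rate-$\rho$ code of Theorem 1 in the slots where $\lfloor\beta n\rfloor$ increases, and send $s_1$ in all other slots.

By slot $n$, the embedded code delivers $\rho\beta n+o(n)$ packets, and only $\rho\beta n+O(1)$ packets have been sent. So $\tau=r$. We have $T_1>n$ exactly when all the repetitions are erased and the embedded code has not revealed $s_1$. These events are independent, so
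$$\lambda=-(1-\beta)\log(1-p)+\beta D(\rho\|p).$$
This tends to (4) as $\rho\uparrow p$.

**Converse.** Take any full-rank code of throughput $r$, and fix $0<\varepsilon<r/p$. What is decoded at time $n$ does not depend on the order of the first $n$ slots. For a given $n$, relabel these slots so that their transmit indices are $v_1\le\dots\le v_n$, and let $R[j]$ count successes in the new order.

The first $j$ slots contribute rank at most $v_j$, so $I_n\le v_j+R[n]-R[j]$. Taking expectations gives
$$v_j\ge\mathbb E[I_n]-p(n-j).$$
Since $0\le I_n\le n$, we have $\mathbb E[I_n]/n\to r$. Put $m=\lceil(1-r/p+\varepsilon)n\rceil\le n$. For all large $n$, it follows that
$$v_j\ge p(j-m)+p\varepsilon n/2\qquad(1\le j\le n).$$

Condition on the first $m$ relabelled slots being erased. Then $R[j]-p(j-m)$, for $m\le j\le n$, is a centered random walk with variance at most $n$. By Kolmogorov's maximal inequality, it stays below $p\varepsilon n/2$ with probability at least $1-4/(p^2\varepsilon^2n)$. In that case $R[j]<v_j$ for all $j\le n$, and Lemma 2(a) shows that $s_1$ is not decoded. Hence
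$$\Pr(T_1>n)\ge(1-o(1))(1-p)^m .$$
This gives $\lambda\le-(1-r/p+\varepsilon)\log(1-p)$. Now let $\varepsilon\to0$. ∎

*Proof of Corollary 1.* By (G), the $d-a$ combinations have a nonsingular coefficient matrix on their $d-a$ packets other than the first unseen one. So a block is good exactly when one of the $a$ copies arrives. Thus $1-p_d=(1-p)^a$, and Theorem 3 gives $\lambda$.

The number of packets newly seen in a block is the rank of its received equations. This is the number of combinations received, plus one if the block is good. These counts are i.i.d. with mean $\mu=1-(1-p)^a+(d-a)p$. So $\mu h+o(h)$ packets are seen after $h$ blocks, almost surely.

A packet that has been sent has at most $d-1$ unseen predecessors, so it is delivered within $d$ further good blocks. With probability tending to one, the last $\lceil\sqrt h\rceil$ of the first $h$ blocks include $d$ good ones. In that case $I_{hd}$ lies between the numbers of packets seen after $h-\lceil\sqrt h\rceil$ blocks and after $h$ blocks. Hence $\tau=\mu/d$. ∎
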